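# Group Vitality Indices: Selection without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to select the $k$ nodes whose joint removal damages an $n$-node network the most, as measured by a group vitality index. The problem is NP-hard in general, and indices such as Group Attachment Centrality are not submodular. We give randomized approximation schemes that are fixed-parameter tractable in $k$. They concern nonnegative, polynomially bounded indices whose node values can be computed or sampled efficiently, and they allow an inverse-polynomial additive error.

First, *every* such index admits a scheme for the expected damage if nodes also fail independently with a fixed probability $q\in(0,1/2]$. Second, no failures are needed if removing a node always changes the total centrality by at most $d$ times the centrality of that node. A $(1-\varepsilon)$-approximation then takes time $(kd/\varepsilon)^{O(k)}\mathrm{poly}(n)$. For Group Attachment Centrality this holds with $d=2$ and no additive error, whereas exact selection is W[1]-hard and polynomial-time approximation is as hard as for Densest $k$-Subgraph. Finally, we characterize the semivalues that admit such a scheme on all monotone games given by value queries. The Banzhaf value does, and the Shapley value does not.

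## 1 Introduction

A centrality measure is often only a means of choosing a group: the servers to protect, the junctions to reinforce, or the members of a covert organization to target. Group centrality measures supply the objective for this choice [Everett and Borgatti, 1999]. To act on such a measure, one must also be able to find a group that it rates highly.

*Vitality indices* rate a node by how much the network loses without it. Kucharczuk and Skibski [2026] showed that each of them extends to exactly one group vitality index, and singled out Group Degree and Group Attachment Centrality by normalization axioms. They also proved that, under mild assumptions, finding the best group of size $k$ is NP-hard. Their algorithms evaluate a given group, which leaves open how to select a good one without examining about $n^k$ candidates.

The usual route to a guarantee is submodularity [Nemhauser et al., 1978]. Vitality indices often lack it, since a few individually unremarkable nodes may together form a cut. For Group Attachment Centrality, greedy selection can lose a factor of $k/2$ (Example 1).

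In this paper, we show that near-optimal groups can nevertheless be found in fixed-parameter time. Our general algorithms are randomized, assume nonnegative and polynomially bounded node centralities that can be computed or sampled efficiently, and allow an inverse-polynomial additive error.

- *Random Failures*: If each node also fails independently with probability $q\in(0,1/2]$, then for every such index the maximum expected damage can be $(1-\varepsilon)$-approximated in time $(k/(q\varepsilon))^{O(k)}\mathrm{poly}(n)$.

- *Bounded Impact*: We introduce an axiom stating that removing a node changes the total centrality by at most $d$ times the centrality of that node. Under this axiom, the index itself can be approximately maximized in time $(kd/\varepsilon)^{O(k)}\mathrm{poly}(n)$. This gives a purely multiplicative scheme for Group Attachment Centrality on all graphs.

- *Lower Bounds*: In the query model, the exponent of $d/\varepsilon$ must be linear in $k$. For Group Attachment Centrality, exact selection is W[1]-hard, and polynomial-time approximation is as hard as for Densest $k$-Subgraph.

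- *Semivalues*: The group extension of a semivalue admits such a scheme on all monotone games given by value queries if and only if the weight of the grand coalition decays faster than every inverse polynomial.

**Related Work.** Maximizing Group Degree Centrality is the Max $k$-Vertex Cover problem, for which Marx [2008] gave a parameterized approximation scheme. The closest result to ours is its generalization by Skowron [2017] to monotone *submodular* functions that are *superseparable*. In our language, superseparability is one half of Bounded Impact. Skowron's algorithm is deterministic and faster than ours, but it searches only among the individually best elements, which fails without submodularity. Our exchange step descends from the exchange arguments in these two papers.

Our analytic tools are the level inequalities originating with Kahn et al. [1988] and the algorithm of Goldreich and Levin [1989]. Large Fourier coefficients have been used to select $k$ variables in agnostic learning [Gopalan et al., 2008] and in explainable AI [Koriche and Bounia, 2026]. There the error is additive, and its inverse is raised to a power that grows with $k$. This does not suffice here, because the optimum may be polynomially smaller than the range of the function.

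Hermelin et al. [2016] studied the exact parameterized complexity of one vitality objective, the number of connected pairs. Kępczyński and Skibski [2026] introduced the group extensions of semivalues that we consider, including the Union Shapley value.

## 2 Preliminaries

Let $G=(V,E)$ be a graph with $n$ nodes, and let $1\le k\le n$. We write $G[T]$ for the subgraph induced by $T$, $G-S$ for $G[V\setminus S]$, and $K(G)$ for the set of components of $G$. We abbreviate $T\setminus\{v\}$ to $T-v$. A *$t$-random* subset contains each element independently with probability $t$.

### 2.1 Coalitional Games

A *game* is a function $g\colon 2^V\to\mathbb R$ with $g(\emptyset)=0$. It is *monotone* if $g(T)\ge g(T-v)$ for all $T$ and $v$. A probability measure $\xi$ on $[0,1]$ defines a *semivalue* [Dubey et al., 1981]: for $v\in T$,
$$\varphi_v(T)=\int \mathbb E\big[g(Y_t\cup\{v\})-g(Y_t)\big]\,d\xi(t),$$
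where $Y_t$ is a $t$-random subset of $T-v$. Comparing coefficients gives $\varphi_v(T)=P(T)-P(T-v)$ for the *potential* [cf. Hart and Mas-Colell, 1989]
$$P(T)=\sum_{\emptyset\ne Y\subseteq T} g(Y)\int t^{|Y|-1}(1-t)^{|T|-|Y|}\,d\xi(t).$$
The value of a coalition $S$ is $\varphi_S=P(V)-P(V\setminus S)$ [Kępczyński and Skibski, 2026].

The point mass at $1/2$ gives the Banzhaf value. The uniform measure gives the Shapley value $SV_v(T)$, which is the expected marginal contribution of $v$ to its predecessors in a random order of $T$. In that case $\sum_{v\in T}SV_v(T)=g(T)$, and $\varphi_S$ is called the *Union Shapley value*.

### 2.2 Vitality Indices

A *group vitality index* has the form $F_S(G)=f(G)-f(G-S)$ for a real function $f$ on graphs. With $G$ fixed, we write, for arbitrary $S,T\subseteq V$,
$$f(T)=f(G[T]),\qquad F_S(T)=f(T)-f(T\setminus S),\qquad g^*(T)=\sum_{v\in T}F_v(T).$$
Our algorithms use only the set function $f$, so they also apply to potentials of games. Telescoping gives the *Vertex Exclusion* identity: for $S=\{v_1,\dots,v_s\}$,
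$$F_S(T)=\sum_{i=1}^s F_{v_i}\big(T\setminus\{v_1,\dots,v_{i-1}\}\big).\tag{1}$$

We use two running examples.

**Flow Betweenness Centrality** [Freeman et al., 1991]: $f(G)$ is the sum, over all pairs of distinct nodes, of the maximum number of edge-disjoint paths between them.

**Attachment Centrality** [Skibski et al., 2019]: $A_v$ is the Shapley value of the game $g^A(T)=2(|T|-|K(G[T])|)$. Group Attachment Centrality $A_S$ is the Union Shapley value of this game.

An index is *$M$-samplable* if a polynomial-time randomized procedure, given $T$ and $v\in T$, returns a number in $[0,M]$ with expectation $F_v(T)$. We call such a procedure a *sampler*; exact computation is a special case. A samplable index is nonnegative, so $F_S(T)$ is monotone in $S$.

For $\varepsilon\in(0,1/2]$ and $\eta\in(0,M]$, a group $S$ of size $k$ is *$(\varepsilon,\eta)$-optimal* if
$$F_S(G)\ge(1-\varepsilon)\max_{|S'|=k}F_{S'}(G)-\eta .$$
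Randomized algorithms must succeed with probability at least $2/3$.

### 2.3 Fourier Coefficients

Every $\psi\colon\{-1,1\}^V\to\mathbb R$ is a unique multilinear polynomial $\psi(z)=\sum_T\hat\psi(T)z^T$, where $z^T=\prod_{v\in T}z_v$. For uniform $z$ and $\rho\in(0,1]$, the hypercontractive inequality [Bonami, 1970; O'Donnell, 2014, Chapter 9] states that
$$\sum_T\rho^{|T|}\hat\psi(T)^2\le\big(\mathbb E|\psi(z)|^{1+\rho}\big)^{2/(1+\rho)}.\tag{2}$$
We also need the following result of Goldreich and Levin [1989] and Kushilevitz and Mansour [1993]. Appendix A checks that the usual proof works with a sampler.

**Lemma 1.** *Given a sampler for $\psi$ with values in $[0,1]$ and $\tau,\gamma\in(0,1]$, one can compute in time $\mathrm{poly}(n,1/\tau,\log(2/\gamma))$ a list that, with probability at least $1-\gamma$, contains every $T$ with $|\hat\psi(T)|\ge\tau$.*

## 3 Vitality under Random Failures

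In this section, we show that a small probability of failure makes group selection tractable. Fix $q\in(0,1/2]$, let $p=1-q$, and let $X$ be a $p$-random subset of $V$, representing the nodes that do not fail.

**Definition 1.** The *$q$-failure version* of a group vitality index $F$ is $F^q_S(G)=\mathbb E[F_S(X)]$.

This is again a group vitality index, given by the function $\mathbb E f(G[X])$.

**Theorem 1.** *For every $M$-samplable group vitality index $F$ and every $q\in(0,1/2]$, a randomized algorithm finds an $(\varepsilon,\eta)$-optimal group for $F^q$ in time*
$$\Big(\frac{k}{q\varepsilon}\Big)^{O(k)}\mathrm{poly}(n,M/\eta).$$

The proof has two parts. First, we show that each group has a short list of sets with the following property: removing other nodes can noticeably change the value of the group only if a whole listed set is removed. Second, we use these lists to guide a branching search.

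**Lemma 2.** *Let $h\colon2^V\to[0,1]$ have a sampler with values in $[0,1]$, and let $H(U)=\mathbb E\,h(X\setminus U)$. For $\delta,\mu,\gamma\in(0,1]$, put*
$$L=\ln(e/\mu),\qquad B=120k^2L/(q\delta)^2 .$$
*In time $(k/q)^{O(k)}\mathrm{poly}(n,1/\delta,1/\mu,\log(2/\gamma))$ one can compute a family $\mathcal T$ of nonempty sets of size at most $k$, with at most $B^\ell$ sets of each size $\ell$. If $H(\emptyset)\le\mu$, then with probability at least $1-\gamma$ every $U$ with $|U|\le k$ that contains no member of $\mathcal T$ satisfies*
$$|H(U)-H(\emptyset)|\le\delta\mu .$$

*Proof.* For $x\in[0,1]^V$, let $\bar h(x)$ be the expectation of $h$ on a set that contains each $v$ independently with probability $x_v$. This is a multilinear polynomial, and so is $\psi(z)=\bar h(p\mathbf 1+qz)$. For $z\in\{-1,1\}^V$, each $p+qz_v$ equals $1$ or $1-2q$, so it is a probability. Hence, on the cube, $\psi$ has a sampler with values in $[0,1]$.

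Evaluating the polynomial $\psi$ at the point with $z_v=-p/q$ for $v\in U$ and $z_v=0$ otherwise gives
$$H(U)=\sum_{T\subseteq U}(-p/q)^{|T|}\,\hat\psi(T).\tag{3}$$
In particular, $\mathbb E\psi=\hat\psi(\emptyset)=H(\emptyset)$.

Let $\tau_\ell=\delta\mu\,(q/(2k))^\ell$. Apply Lemma 1 with $\tau=\tau_k$, and estimate each listed coefficient $\hat\psi(T)=\mathbb E[\psi(z)z^T]$ within $\tau_k/4$ by sampling. Allow failure probability $\gamma/2$ for each of these two stages. Let $\mathcal T$ consist of the listed sets with $1\le|T|\le k$ whose estimate has absolute value at least $3\tau_{|T|}/4$. If some size $\ell$ occurs more than $B^\ell$ times, return the empty family instead.

Assume that both stages succeed and that $H(\emptyset)\le\mu$. Since $0\le\psi\le1$ on the cube, inequality (2) with $\rho=1/L$ gives
$$\sum_T L^{-|T|}\hat\psi(T)^2\le\mu^{2/(1+\rho)}\le\mu^{2-2\rho}\le e^2\mu^2 .$$
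Every selected set of size $\ell$ has $|\hat\psi(T)|\ge\tau_\ell/2$. The number of such sets is therefore at most
$$\frac{4e^2\mu^2L^\ell}{\tau_\ell^2}=\frac{4e^2}{\delta^2}\Big(\frac{4k^2L}{q^2}\Big)^\ell\le B^\ell ,$$
so the family is not discarded.

Finally, if $U$ contains no member of $\mathcal T$, then $|\hat\psi(T)|<\tau_{|T|}$ for all nonempty $T\subseteq U$. By (3),
$$|H(U)-H(\emptyset)|\le\sum_{\ell\ge1}k^\ell q^{-\ell}\tau_\ell=\delta\mu.\qquad\square$$

We now set up the search. Dividing $f$ and $\eta$ by $kM$, we may assume that node samples lie in $[0,1/k]$ and that $\eta\le 1$. By (1), $F_R(T)$ then has a sampler with values in $[0,1]$ whenever $|R|\le k$.

Write $\Phi(S)=F_S^q(G)$. For sets $R$ and $D$, not necessarily disjoint, let
$$\Phi(R\mid D)=\Phi(R\cup D)-\Phi(D)=\mathbb E\,F_R(X\setminus D).$$
For $|D|\le k$, let $\mathrm{opt}(D)$ be the maximum of $\Phi(S)$ over all $S\supseteq D$ of size $k$.

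Suppose that a set $D$ with $|D|<k$ has already been selected. Call a set *admissible* if it is nonempty, disjoint from $D$, and of size at most $k-|D|$. The following procedure proposes sets to add to $D$.

> **Algorithm 1: Branch$(D)$**
>
> 1. Make every singleton outside $D$ a *candidate*.
> 2. Process each candidate $R$ once, including those created in this step. Compute the family $\mathcal T_R$ of Lemma 2 for $h(Y)=F_R(Y\setminus D)$. For each $T\in\mathcal T_R$ disjoint from $R$, make $R\cup T$ a candidate if it is admissible.
> 3. Estimate $\Phi(R\mid D)$ within $\delta\mu/2$ for every candidate $R$. For each size $r$ that occurs, let $R_r$ be a candidate of size $r$ with the highest estimate.
> 4. Return all the sets $R_r$ and all admissible members of the families $\mathcal T_{R_r}$.

**Lemma 3.** *Branch$(D)$ processes at most $n(2B)^k$ candidates and returns at most $(2kB)^\ell$ sets of each size $\ell$. If $\mathrm{opt}(\emptyset)\le\mu$ and all randomized steps succeed, then some returned set $T$ satisfies*
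$$\mathrm{opt}(D\cup T)\ge\mathrm{opt}(D)-3\delta\mu .$$

*Proof.* A candidate of size $r$ is determined by a starting node and a sequence of added sets whose sizes sum to $r-1$. There are at most $2^{r-1}$ sequences of sizes, and at most $B^{r-1}$ choices of sets for each. Summing over $r$ gives the first bound. The number of returned sets of size $\ell$ is at most $1+kB^\ell\le(2kB)^\ell$.

For the function $h$ in Step 2, we have $H(U)=\Phi(R\mid D\cup U)$ and $H(\emptyset)\le\Phi(R\cup D)\le\mu$. Thus, whenever $|U|\le k$ and $U$ contains no member of $\mathcal T_R$,
$$|\Phi(R\mid D\cup U)-\Phi(R\mid D)|\le\delta\mu.\tag{4}$$

Let $S$ attain $\mathrm{opt}(D)$. Let $R$ be inclusion-maximal among the candidates contained in $S\setminus D$, and put $U=S\setminus(D\cup R)$. By maximality, $U$ contains no member of $\mathcal T_R$. Let $R'=R_{|R|}$ and consider two cases.

If $U$ contains some $T\in\mathcal T_{R'}$, then $T$ is returned and $D\cup T\subseteq S$. Hence $\mathrm{opt}(D\cup T)=\mathrm{opt}(D)$.

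Otherwise, (4) applies to both $R$ and $R'$. Together with the choice of $R'$, this gives
$$\Phi(R'\mid D\cup U)\ge\Phi(R'\mid D)-\delta\mu\ge\Phi(R\mid D)-2\delta\mu\ge\Phi(R\mid D\cup U)-3\delta\mu .$$
Adding $\Phi(D\cup U)$ yields $\Phi(D\cup U\cup R')\ge\Phi(S)-3\delta\mu$. The set $D\cup U\cup R'$ has at most $k$ elements and $\Phi$ is monotone, so $T=R'$ satisfies the claim. $\square$

*Proof of Theorem 1.* Let $\delta=\varepsilon/(6k)$. Try $\mu=1,1/2,1/4,\dots$, ending with the first value that is at most $\eta$. For each $\mu$, build a search tree with root $\emptyset$. The children of a set $D$ with $|D|<k$ are the sets $D\cup T$, for $T$ returned by Branch$(D)$. Estimate $\Phi$ within $\eta/4$ at every leaf of every tree, and output the leaf with the highest estimate.

Assume that all randomized steps succeed. The smallest tried $\mu$ with $\mu\ge\mathrm{opt}(\emptyset)$ satisfies $\mu\le2\,\mathrm{opt}(\emptyset)+\eta$. Applying Lemma 3 at most $k$ times in its tree, we reach a leaf of value at least
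$$\mathrm{opt}(\emptyset)-3k\delta\mu\ge(1-\varepsilon)\,\mathrm{opt}(\emptyset)-\eta/2 .$$
The final estimates lose at most another $\eta/2$.

Counting sequences of sizes as in Lemma 3, each tree has at most $2(4kB)^k$ nodes. It therefore requires at most
$$2n(8kB^2)^k=n\,\big(k/(q\varepsilon)\big)^{O(k)}L^{2k}$$
applications of Lemma 2, and at most twice as many estimates. Moreover,
$$L^{2k}\le(2k)!\,e^L=(2k)!\,e/\mu\qquad\text{and}\qquad\mu\ge\eta/2 .$$
So the exponent of $1/\eta$ does not depend on $k$.

These counts hold regardless of the random outcomes. Let $N$ bound the total number of randomized steps, and allow each of them failure probability $\gamma=1/(3N)$. Hoeffding's inequality and a union bound give the stated time and success probability. $\square$

**Corollary 1.** *For $q\in(0,1/2]$, a $(1-\varepsilon)$-approximately best group for the $q$-failure version of Flow Betweenness Centrality can be found in randomized time $(k/(q\varepsilon))^{O(k)}\mathrm{poly}(n)$.*

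*Proof.* The index is $n^3$-samplable. If $G$ has no edge, all groups are optimal. Otherwise, an endpoint of an edge has value at least $p^2\ge1/4$, so an $(\varepsilon/2,\varepsilon/8)$-optimal group suffices. $\square$

## 4 Bounded Impact and Group Attachment Centrality

We now return to networks without failures. The normalization axioms of Kucharczuk and Skibski [2026] prescribe the total centrality of a component. The following axiom only limits how the total reacts to the loss of a node. Let $d\ge1$.

**$d$-Bounded Impact:** For every graph $G=(V,E)$ and node $v\in V$,
$$\Big|\sum_{u\in V}F_u(G)-\sum_{u\in V-v}F_u(G-v)\Big|\le d\cdot F_v(G).$$

The axiom restricts only the net change. Individual nodes may gain or lose much more, provided that these changes cancel. We use it only on induced subgraphs of the input, where it reads $|g^*(T)-g^*(T-v)|\le d\,F_v(T)$.

**Theorem 2.** *For every $M$-samplable group vitality index satisfying $d$-Bounded Impact, a randomized algorithm finds an $(\varepsilon,\eta)$-optimal group in time*
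$$(kd/\varepsilon)^{O(k)}\,\mathrm{poly}(n,M/\eta).$$

The reason is that rare failures change the value of every group by only a small factor.

**Lemma 4.** *If $F$ satisfies $d$-Bounded Impact, then every group $S$ satisfies*
$$p^{d}F_S(G)\le F_S^q(G)\le p^{-d}F_S(G).$$

*Proof.* Regard $\phi(p)=\mathbb E[f(X)-f(X\setminus S)]$ as a polynomial in $p\in(0,1]$. For any set function $h$, differentiating coordinate by coordinate gives the Margulis–Russo formula
$$p\,\frac{\partial}{\partial p}\mathbb E\,h(X)=\mathbb E\sum_{u\in X}\big(h(X)-h(X-u)\big).$$
Applying it to $f(X)$ and to $f(X\setminus S)$, we get
$$p\,\phi'(p)=\mathbb E\big[g^*(X)-g^*(X\setminus S)\big].$$

Remove the nodes of $S\cap X$ one at a time. The axiom and (1) give $|g^*(X)-g^*(X\setminus S)|\le d\,F_S(X)$. Hence $|p\,\phi'(p)|\le d\,\phi(p)$. It follows that $p^d\phi(p)$ is nondecreasing and $p^{-d}\phi(p)$ is nonincreasing. Both equal $F_S(G)$ at $p=1$, which proves the claim. $\square$

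*Proof of Theorem 2.* Let $q=\varepsilon/(4d)$, so that $p^d\ge1-\varepsilon/4$. Use Theorem 1 to find an $(\varepsilon/2,\eta)$-optimal group $S$ for $F^q$. By Lemma 4, every $S'$ of size $k$ satisfies
$$F_S(G)\ge p^dF^q_S(G)\ge p^{2d}(1-\varepsilon/2)F_{S'}(G)-\eta\ge(1-\varepsilon)F_{S'}(G)-\eta.\qquad\square$$

Several families of game-theoretic measures satisfy the axiom.

**Proposition 1.** *The Union Shapley value of a game $g$ satisfies $d$-Bounded Impact in each of the following cases:*

*(a) $g=g^A$ and $d=2$;*

*(b) $g$ is monotone and submodular, and $d=1$;*

*(c) $g$ is a nonnegative combination of monotone $\{0,1\}$-valued games whose minimal winning coalitions have size at most $d$.*

*Proof.* Here $g^*=g$, so it suffices to show that $0\le g(T)-g(T-v)\le d\cdot SV_v(T)$ for $v\in T$.

(a) We have $g^A(T)-g^A(T-v)=2c$, where $c$ is the number of components of $G[T-v]$ that contain a neighbor of $v$. Pick one neighbor in each of them. In a random order of $T$, each picked neighbor precedes $v$ with probability $1/2$. Those that do lie in distinct components of the graph induced by the predecessors of $v$. Hence $SV_v(T)\ge c$.

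(b) Every marginal contribution of $v$ to a subset of $T-v$ is at least $g(T)-g(T-v)$.

(c) By linearity, consider a single $\{0,1\}$-valued game. If $g(T)-g(T-v)=1$, then $T$ contains a minimal winning coalition, and that coalition contains $v$. With probability at least $1/d$, the node $v$ is its last member in the order. In that event the contribution of $v$ is $1$. $\square$

**Corollary 2.** *On every graph, a group of size $k$ whose Group Attachment Centrality is at least $1-\varepsilon$ times the maximum can be found in randomized time $(k/\varepsilon)^{O(k)}\mathrm{poly}(n)$.*

*Proof.* Drawing one random order gives a sampler with values in $[0,2n]$. If $G$ has no edge, all groups are optimal. Otherwise, the proof of Proposition 1(a) shows that some node has centrality at least $1$. An $(\varepsilon/2,\varepsilon/2)$-optimal group therefore suffices, and Theorem 2 finds one. $\square$

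For the example below and for our reductions, we use the following formula. It is a simple case of the analysis of chordal graphs by Skibski et al. [2019]. Let $a(t)=2t/(t+1)$.

**Lemma 5.** *Suppose that $V$ is partitioned into a clique $Q$ and an independent set $I$. For $w\in I$, let $t_w$ be its degree in $G-S$, with $t_w=0$ if $w\in S$. Then*
$$A_S(G)=\sum_{w\in I}\big(a(\deg w)-a(t_w)\big)+\sum_{t=|Q\setminus S|}^{|Q|-1}a(t).$$

*Proof.* If the $t$ neighbors of a node form a clique, its marginal contribution is $2$ when some neighbor precedes it and $0$ otherwise. Its centrality is thus $a(t)$. Removing first $I$ and then $Q$, identity (1) gives
$$A_V(G)=\sum_{w\in I}a(\deg w)+\sum_{t=0}^{|Q|-1}a(t).$$
Subtracting the same expression for $G-S$ proves the claim. $\square$

**Example 1.** In a cycle of length four, every node has Attachment Centrality $3/2$. This drops to $1$ when a neighbor is removed and rises to $2$ when the opposite node is removed. So $A_S$ is neither submodular nor supermodular.

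Now take a clique of $k\ge2$ nodes, join it completely to $k(k+1)$ independent nodes, and add many disjoint stars with four leaves each. Star centers have centrality $4$. By Lemma 5, clique nodes have centrality $2+a(k-1)<4$, and all remaining nodes have centrality below $2$. Thus greedy selection returns $k$ star centers, of total value $4k$. With enough stars, so does any search among the individually best nodes. The clique, however, has value at least $k(k+1)a(k)=2k^2$. ⌟

## 5 Lower Bounds

We first show that the exponential dependence on $k$ in Theorem 2 is necessary for algorithms that access the index through queries. For $n>k$ and a hidden set $S^*$ of size $k$, define the monotone game
$$\nu(T)=\begin{cases}1&\text{if }|T|\ge n-k\text{ and }T\ne V\setminus S^*,\\0&\text{otherwise.}\end{cases}$$

**Lemma 6.** *Finding $S^*$ requires at least $\frac23\binom nk-1$ queries, even if each query reveals both $\nu(T)$ and $\nu(T-v)$ for a chosen $T$ and $v\in T$.*

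*Proof.* Fix the random choices of an algorithm that makes at most $N$ queries. Answer its queries according to the indicator of $|T|\ge n-k$. Each answer is wrong for at most one choice of $S^*$, so the algorithm succeeds for at most $N+1$ choices. Averaging over the random choices gives $N+1\ge\frac23\binom nk$. $\square$

**Theorem 3.** *Suppose that $n=\lfloor(d-1)/(4\varepsilon k)\rfloor>k$. There is a family of indices on $n$ nodes, satisfying $d$-Bounded Impact and with node centralities in $[1,2k+1]$, on which finding an $(\varepsilon,\varepsilon/2)$-optimal group requires at least $\frac23\binom nk-1$ exact centrality queries.*

*Proof.* Let $\beta=4\varepsilon k$ and $f(T)=|T|+\beta\nu(T)$. Then $F_v(T)\in\{1,1+\beta\}$ for $v\in T$, so $0\le g^*(T)-|T|\le\beta n$. Consequently,
$$|g^*(T)-g^*(T-v)|\le1+\beta n\le d\le d\,F_v(T).$$
The group $S^*$ has value $k+\beta$, and every other group of size $k$ has value $k$. Since $(1-\varepsilon)(k+\beta)\ge k+\varepsilon k$, only $S^*$ is $(\varepsilon,\varepsilon/2)$-optimal. Lemma 6 completes the proof. $\square$

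If $d\ge2$ and $d/\varepsilon\ge256k^5$, then
$$\binom nk\ge\Big(\frac{d}{16\varepsilon k^2}\Big)^k\ge(kd/\varepsilon)^{k/2}.$$
In this range, Theorem 2 is optimal in the query model up to the constant in the exponent.

Corollary 2 allows both an approximation error and time exponential in $k$. The next theorem indicates that both are needed. In *Densest $k$-Subgraph*, one seeks a given number of nodes that induce as many edges as possible. A *$\rho$-approximation* attains at least $1/\rho$ of the optimum.

**Theorem 4.** *Consider maximizing Group Attachment Centrality over groups of size $k$.*

*(a) The problem is W[1]-hard with parameter $k$, even if a relative error of $1/(6n)$ is allowed.*

*(b) For every $\rho\ge1$, a polynomial-time $\rho$-approximation yields a polynomial-time $10\rho$-approximation for Densest $k$-Subgraph.*

*Proof (sketch).* Turn the nodes of a graph into a clique, and represent each of its edges by a new node adjacent to both endpoints. By Lemma 5, removing both endpoints gains more than twice as much as removing one, which leads to (a). Replacing nodes with large blocks makes the gain from a single endpoint negligible, which leads to (b). Appendix B gives the full proof. $\square$

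By Manurangsi [2026], part (b) rules out every constant ratio in deterministic polynomial time, unless 3SAT on $N$ variables can be solved in time $O(2^{N^{1-\gamma}})$ for some $\gamma>0$.

Finally, the failures in Corollary 1 change the complexity of the problem. The *Strongish Planted Clique Hypothesis* asserts that, for some $\delta\in(0,1/2)$, a planted clique of size $\lceil n^\delta\rceil$ in a uniformly random graph cannot be detected in time $n^{o(\log n)}$ [Manurangsi et al., 2021].

**Proposition 2.** *Under the Strongish Planted Clique Hypothesis, the best group for Flow Betweenness Centrality without failures cannot be approximated within any constant factor in time $C(k)\,n^{o(k)}$, for any function $C$.*

The proof is in Appendix C.

## 6 A Dichotomy for Semivalues

Proposition 1 restricts the game. We now allow every monotone game and ask which semivalues permit efficient selection. For a semivalue $\xi$, let
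$$w_m=\int t^{m-1}\,d\xi(t).$$
This is the weight given to a player's marginal contribution to the grand coalition in an $m$-player game. We regard $\xi$ as known: sampling from it, evaluating $w_m$, and tossing a coin of a given bias take unit time.

Call $\xi$ *tractable* if some randomized algorithm, given value queries to any monotone game $g\colon2^V\to[0,1]$, finds an $(\varepsilon,\eta)$-optimal coalition for $\varphi_S$ in time $C(k,\varepsilon)\,\mathrm{poly}(n,1/\eta)$, for some function $C$.

**Theorem 5.** *A semivalue is tractable if and only if $w_m=O(m^{-c})$ for every constant $c>0$.*

*Proof (sketch).* If the weights decay this fast, then $\xi$ has negligible mass near $1$. The rest of $\xi$ defines a failure version of a samplable index, and Theorem 1 applies. Otherwise, for infinitely many $n$, the hidden set in the game $\nu$ is noticeably better than all other coalitions. Appendix D gives the full proof. $\square$

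Thus the Banzhaf value, with $w_m=2^{1-m}$, is tractable. The Shapley value, with $w_m=1/m$, is not, so some restriction on the game is necessary for the Union Shapley value.

## 7 Conclusions

We have shown that near-optimal groups can be selected in fixed-parameter time for broad classes of nonsubmodular vitality indices. Random failures leave each group with few significant interactions, and Bounded Impact transfers the resulting algorithm to networks without failures. In particular, Group Attachment Centrality has a parameterized approximation scheme, although exact selection is W[1]-hard.

The constants in our algorithms are large, and practical variants remain to be developed. It is open whether $k$ can be removed from the base of the running time, as it can in the submodular case. A deterministic scheme for Group Attachment Centrality would also be of interest.

## References

- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 1970.
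- L. Cai. Parameterized complexity of cardinality constrained optimization problems. *The Computer Journal*, 51(1), 2008.
- P. Dubey, A. Neyman, and R. J. Weber. Value theory without efficiency. *Mathematics of Operations Research*, 6(1), 1981.
- M. G. Everett and S. P. Borgatti. The centrality of groups and classes. *Journal of Mathematical Sociology*, 23(3), 1999.
- L. C. Freeman, S. P. Borgatti, and D. R. White. Centrality in valued graphs: A measure of betweenness based on network flow. *Social Networks*, 13(2), 1991.
- O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- P. Gopalan, A. T. Kalai, and A. R. Klivans. Agnostically learning decision trees. *STOC*, 2008.
- S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3), 1989.
- D. Hermelin, M. Kaspi, C. Komusiewicz, and B. Navon. Parameterized complexity of critical node cuts. *Theoretical Computer Science*, 651, 2016.
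- J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.
- P. Kępczyński and O. Skibski. Sequential elimination and Union Shapley value for group assessment in coalitional games. arXiv:2505.21122, 2026.
- F. Koriche and L. Bounia. Learning global probabilistic explanations. arXiv:2611.29493, 2026.
- N. Kucharczuk and O. Skibski. Group vitality indices: Axioms and algorithms. arXiv:2605.09791, 2026.
- E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.
- P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph. arXiv:1611.05991, revision of October 2026.
- P. Manurangsi, A. Rubinstein, and T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. *ITCS*, 2021. arXiv:2011.05555.
- D. Marx. Parameterized complexity and approximation algorithms. *The Computer Journal*, 51(1), 2008.
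- L. Mathieson and S. Szeider. Editing graphs to satisfy degree constraints: A parameterized approach. *Journal of Computer and System Sciences*, 78(1), 2012.
- G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- O. Skibski, T. Rahwan, T. P. Michalak, and M. Yokoo. Attachment centrality: Measure for connectivity in networks. *Artificial Intelligence*, 274, 2019.
- P. Skowron. FPT approximation schemes for maximizing submodular functions. *Information and Computation*, 257, 2017.

## A Proof of Lemma 1

Order the nodes and let $V_j$ consist of the first $j$. For $Y\subseteq V_j$, define
$$W_j(Y)=\sum_{T:\,T\cap V_j=Y}\hat\psi(T)^2=\mathbb E\big[\psi(z)\,\psi(z')\,z^Y(z')^Y\big],$$
where $z$ and $z'$ are uniform, independent on $V_j$, and equal outside $V_j$. Two independent calls to the sampler give an unbiased estimate of $W_j(Y)$ with values in $[-1,1]$.

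Start with $Y=\emptyset$ at $j=0$. At each step, consider both extensions of every retained set, estimate their weights within $\tau^2/4$, and retain those with estimate at least $\tau^2/2$. Abort if more than $4/\tau^2$ sets are retained.

If all estimates are accurate, there is no abort, because $\sum_YW_j(Y)=\mathbb E\psi^2\le1$. Moreover, every $T$ with $|\hat\psi(T)|\ge\tau$ has $W_j(T\cap V_j)\ge\tau^2$ for all $j$, so it is retained at $j=n$. There are $O(n/\tau^2)$ estimates, and Hoeffding's inequality gives the stated time. $\square$

## B Proof of Theorem 4

For a set $Z$ of nodes of a graph $J$, let $e(Z)$ be the number of edges of $J$ inside $Z$.

**(a)** Finding a $k$-clique is W[1]-hard on regular graphs [Cai, 2008; Mathieson and Szeider, 2012]. Let $J$ be $r$-regular. We may assume that $r\ge k+4$, since otherwise all neighborhoods can be searched in time $2^{O(k)}\mathrm{poly}(|J|)$.

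Construct $G$ from a clique $Q$ on the nodes of $J$. For each edge of $J$, add an *edge node* adjacent to its two endpoints. As $a(1)=1$ and $a(2)=4/3$, Lemma 5 gives, for $S\subseteq Q$ of size $k$,
$$A_S(G)=\tfrac13\big(rk-2e(S)\big)+\tfrac43e(S)+\sum_{t=|Q|-k}^{|Q|-1}a(t).$$
This equals $\frac23e(S)$ plus a term that does not depend on $S$.

Now let $S$ contain an edge node $w$, and take $u\in Q\setminus S$. In $G-(S-w)$, the node $w$ has centrality at most $4/3$. The node $u$ still has at least $r-k+1\ge5$ adjacent edge nodes there, so by Lemma 5 its centrality is at least $5/3$. Replacing $w$ with $u$ thus increases $A_S(G)$ by at least $1/3$.

Hence the optimal groups are exactly the $k$-subsets of $Q$ that maximize $e(S)$, and every other group is worse by at least $1/3$. The optimum is below $2n$, so a group with relative error at most $1/(6n)$ is optimal. Such a group is a clique of $J$ whenever $J$ has a $k$-clique.

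**(b)** Let $J$ have $m\ge1$ edges, and let $e^*$ be the maximum number of edges induced by $s\ge2$ of its nodes. Put
$$b=4m,\qquad k=sb,\qquad W=2k .$$
Replace each node of $J$ with a block of $b$ nodes, and make the union of all blocks a clique. For each edge of $J$, add $W$ edge nodes adjacent to all nodes in the blocks of its endpoints. Removing the blocks of an optimal solution has value at least $We^*a(2b)\ge We^*$.

Given any group $S$ of size $k$, let $Z$ be the set of nodes of $J$ that have more than half of their block in $S$. Then $|Z|<2s$. We bound the terms in Lemma 5 in three parts.

- The clique sum and the edge nodes in $S$ together contribute at most $2k=W$.
- The edge nodes of edges inside $Z$ contribute at most $2We(Z)$.
- Every other edge node keeps at least $b/2$ neighbors, so it contributes at most $2-a(b/2)\le1/m$. Together, these nodes contribute at most $W$.

Thus $A_S(G)\le2W(e(Z)+1)$, and a $\rho$-approximation yields $e(Z)+1\ge e^*/(2\rho)$.

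If $|Z|>s$, repeatedly delete a node of minimum degree from $J[Z]$ until $s$ nodes remain. A deletion from $j$ nodes keeps at least a fraction $(j-2)/j$ of the edges. So overall we keep at least a fraction
$$\frac{s(s-1)}{|Z|(|Z|-1)}\ge\frac14 .$$
Take the better of this set and the endpoints of a single edge, and pad it to size $s$. It induces at least
$$\max\{1,e(Z)/4\}\ge\frac{e(Z)+1}{5}\ge\frac{e^*}{10\rho}$$
edges. $\square$

## C Proof of Proposition 2

Under the hypothesis, Densest $k$-Subgraph has no constant-factor approximation in time $C(k)n^{o(k)}$, even on graphs that contain a $k$-clique [Manurangsi et al., 2021, Theorem 8]. Let $J$ be such a graph, with $m$ edges and more than $k\ge3$ nodes.

Build the graph from Appendix B(a), let $c$ be its number of nodes, and attach $W=2c^3$ leaves to each edge node. Pairs that include a non-leaf contribute at most $c^3+cmW\le mW^2$ to $f(G)$. A pair of leaves contributes $1$ when connected and $0$ otherwise.

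Consider a group $S$ of size $k$. Call an edge node *cut* if it belongs to $S$ or both of its neighbors in $Q$ do. All remaining leaves of uncut edge nodes stay connected to each other. There are at most $W(e(S\cap Q)+k)$ other leaves, and each lies in fewer than $mW$ pairs of leaves. Therefore
$$F_S(G)\le mW^2\big(e(S\cap Q)+k+1\big).$$

On the other hand, removing a $k$-clique of $J$ separates each of $\binom k2W$ leaves from $(m-1)W$ others. Its value is thus at least $\binom k2mW^2/4$.

For constant $\rho$ and all sufficiently large $k$, a $\rho$-approximation hence gives
$$e(S\cap Q)\ge\frac1{4\rho}\binom k2-k-1\ge\frac1{8\rho}\binom k2 .$$
Smaller values of $k$ can be handled by exhaustive search. The construction has polynomial size and preserves $k$, which contradicts the cited theorem. $\square$

## D Proof of Theorem 5

**Sufficiency.** Let $m\ge2$ be the least integer with $w_m\le\eta/(6k)$. Put $q=1/m$ and $p=1-q$. Since $p^{m-1}\ge1/e$, we have
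$$\xi((p,1])\le e\,w_m\le\eta/(2k).$$
By assumption, $w_j\le C_kj^{-k}$ for all $j$ and some constant $C_k$. So either $m=2$ or $(m-1)^k\le6kC_k/\eta$. In both cases, $(1/q)^{O(k)}$ is bounded by a function of $k$ times $\mathrm{poly}(1/\eta)$.

Restrict $\xi$ to $[0,p]$ and map $t$ to $t/p$. Let $F$ be the vitality index given by the potential of $g$ for the resulting measure. This index is $1$-samplable: draw $t$ from $\xi$, return $0$ if $t>p$, and otherwise return the marginal contribution of $v$ to a $(t/p)$-random subset of $T-v$.

A $(t/p)$-random subset of a $p$-random set is $t$-random, and $v$ itself survives with probability $p$. Hence $F^q_v(T)/p$ is the integral defining $\varphi_v(T)$, restricted to $[0,p]$. Applying (1) to both $\varphi$ and $F^q$, we get
$$0\le\varphi_S-F^q_S(V)/p\le\eta/2\qquad\text{for }|S|=k .$$
As $p\ge1/2$, every $(\varepsilon,\eta/4)$-optimal group for $F^q$ is $(\varepsilon,\eta)$-optimal for $\varphi$. Theorem 1 finds one within the required time.

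**Necessity.** Suppose that $m^cw_m$ is unbounded for some $c>0$. Since $w_m$ is nonincreasing, $m^cw_m$ is also unbounded along powers of two. So there are infinitely many powers of two $m$ for which $(2m)^cw_{2m}$ exceeds all earlier terms of this subsequence, including $w_1=1$. For these $m$,
$$w_m\le2^cw_{2m}\qquad\text{and}\qquad w_{2m}\ge(2m)^{-c}.$$

Fix $k$, take such an $m\ge k$, and consider the game $\nu$ on $n=2m+k\le3m$ players. Its potential satisfies $P(V\setminus S^*)=0$, while $P(V\setminus S)=w_{2m}$ for every other $S$ of size $k$. Thus $S^*$ is better than every other coalition of size $k$ by exactly $w_{2m}$. Using $t^m\le e^{-m(1-t)}$, its value is
$$
\begin{aligned}
P(V)&\le\int\sum_{i=0}^k\binom ni t^{n-i-1}(1-t)^i\,d\xi(t)\\
&\le\int t^{m-1}\sum_{i=0}^k\frac{(3m(1-t))^i}{i!}\,e^{-m(1-t)}\,d\xi(t)\\
&\le3^kw_m\le3^k2^cw_{2m}.
\end{aligned}
$$

Set $\varepsilon=3^{-k}2^{-c}/4$ and $\eta=(2m)^{-c}/4$. Then $\varepsilon P(V)+\eta\le w_{2m}/2$, so only $S^*$ is $(\varepsilon,\eta)$-optimal. If $\xi$ were tractable, we could find $S^*$ with $C(k,\varepsilon)\,n^{c'}$ queries, where $c'$ does not depend on $k$. For a fixed $k>c'$ and large $m$, this contradicts Lemma 6. $\square$
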